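\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Depth beats the Monte Carlo rate\\ in Hilbert spaces of bandlimited functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many units a ReLU network with $L$ hidden layers needs to approximate, uniformly on $[0,1]^d$ and with accuracy $\epsilon$, the bandlimited functions whose spectral density lies in the unit ball of $L^2$ of the uniform probability measure on $[-M,M]^d$, $M\geq1$. For $d\geq50\ln(1/\epsilon)$, and up to factors polynomial in $d$, $M$ and $\log(1/\epsilon)$, the answer is $\epsilon^{-2}$ if $L=1$ and $\max\{\epsilon^{-1}L^{-1/2},\epsilon^{-2/3}\}$ if $L\geq2$. Thus a second hidden layer squares the Monte Carlo rate, with polynomially bounded weights, and very deep networks with unrestricted weights cube it. The upper bounds extend to every product measure on the band and to generalized bandlimited functions with smooth kernels. They rest on a two-sample form of Maurey's theorem, in which $R+S$ random frequencies do the work of $RS$.
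\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Many of the theorems in which neural networks escape the curse of dimensionality are proved by random sampling, and they inherit its slow convergence. Accuracy $\epsilon$ costs about $\epsilon^{-2}$ units, whether or not the network is deep. We prove here that depth removes this limitation in Hilbert spaces of bandlimited functions, and we find the right order at every depth. We begin with some terminology.

A \textit{ReLU network} with input $\bx\in\R^d$ consists of \textit{units} arranged in \textit{hidden layers}. Each unit applies $\sigma(t)=\max(0,t)$ to an affine combination of the input and of units in earlier layers. The output is an affine combination of the input and of all the units. As in \cite{myd,yarotsky2017}, the \textit{depth} $L$ counts hidden layers and the \textit{size} $W$ counts units. The coefficients of the affine combinations, called \textit{weights}, are arbitrary real numbers unless we say otherwise.

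The rate $W^{-1/2}$ entered the subject through Barron's use \cite{barron} of a sampling theorem of Maurey \cite{pisier}. It also holds in the uniform norm \cite{ysw}, and it is the basic rate for random features in a reproducing kernel Hilbert space (RKHS) \cite{bach,rahimi}. For Barron-type classes the exponent can be raised by a term of order $1/d$ \cite{makovoz,siegelxu}, which fades in high dimensions.

For deep networks, results of two kinds are available. When $d$ is fixed, depth improves the rates for smooth functions \cite{lu,shen,siegel,yangfan,yarotsky2018}, and analytic functions can be approximated faster than any power of $W$ \cite{lai,osz}. These estimates are not polynomial in $d$ on the classes considered below. For classes defined by an integral of the Fourier transform, the bounds for deep networks stay at the sampling rate, up to the same correction of order $1/d$ \cite{liao,mayang}. Ma and Yang \cite{mayang} ask whether very deep networks can do better on spectral Barron classes. Particular functions are known for which a second hidden layer gives an exponential saving \cite{eldan}, but such examples say nothing about the rate on a class that one hidden layer already approximates with polynomial size.

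Our starting point is the work of Montanelli, Yang and Du \cite{myd} on \textit{generalized bandlimited functions},
\begin{equation}\label{eq:source}
f(\bx)=\int_{[-M,M]^d}F(\bw)K(\bw\cdot\bx)\,d\bw,\qquad\bx\in B=[0,1]^d,
\end{equation}
where $M\geq1$, $F$ is square-integrable and $K$ is analytic. These functions form an RKHS $\mathcal{H}_{K,M}$, normed by $\|F\|_{L^2}$, and $K(t)=e^{it}$ gives the usual bandlimited functions. When $C_F=\|F\|_{L^1}\leq1$, they construct networks of depth $\OO(\log^2\frac1\epsilon)$ and size $\OO(\epsilon^{-2}\log^2\frac1\epsilon)$ with error $\epsilon$ in $L^2$ of any given probability measure, with constants that depend on the kernel. A uniform version appears in \cite{chenwu}. The exponent is the one that a single hidden layer already achieves, so these results leave open what depth is worth for such functions.

We answer this question for the Hilbert norm. We write
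\begin{equation}\label{eq:class}
f(\bx)=\re\int G(\bw)K(\bw\cdot\bx)\,d\rho(\bw),\qquad\|G\|_{L^2(\rho)}\leq1,
\end{equation}
where $\rho=\rho_1\otimes\dots\otimes\rho_d$ is a product probability measure on $[-M,M]^d$. For the uniform measure, this covers the real-valued functions \eqref{eq:source} with $(2M)^{d/2}\|F\|_{L^2}\leq1$. Let
\begin{equation}\label{eq:psi}
\Psi(\epsilon,L)=
\begin{cases}
\epsilon^{-2}, & L=1,\\[2pt]
\max\big\{\epsilon^{-1}L^{-1/2},\ \epsilon^{-2/3}\big\}, & L\geq2.
\end{cases}
\end{equation}
For $K(t)=e^{it}$, we show that depth $L$ and size $\Psi(\epsilon,L)$, times a polynomial in $d$, $M$ and $\log\frac1\epsilon$, suffice for uniform accuracy $\epsilon$. The same holds for every smooth kernel, with a further factor that depends on its derivatives. For $K(t)=e^{it}$, the uniform measure and $d\geq50\ln\frac1\epsilon$, we prove a lower bound that matches up to such a polynomial. The optimal rates in terms of the size are therefore
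\[
W^{-1/2}\ \text{ at depth one},\qquad W^{-1}\ \text{ at every fixed depth }L\geq2,\qquad W^{-3/2}\ \text{ at unrestricted depth}.
\]

Three restrictions should be kept in mind. First, the size is the number of units, as in \cite{myd}, and not the number of weights. Second, the normalization in \eqref{eq:class} is stronger than $C_F\leq1$, although the two agree when $|F|$ is a product of univariate functions. Third, the networks of depth two have polynomially bounded weights, whereas the deeper ones use weights with very many digits.

The main idea is an estimator of $f$ that depends on two random frequencies and becomes exact as soon as \textit{either one} is averaged out. Its mean over all pairs from two samples of sizes $R$ and $S$ has an error of order $(RS)^{-1/2}$. This mean is built from bilinear forms in $R+S$ ridge functions, and a network can store the $RS$ coefficients of such a form in its connections.

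Section~\ref{sec:properties} shows how networks evaluate these forms, with two hidden layers (Proposition~\ref{prop:gated}) or with many (Proposition~\ref{prop:sumset}). Section~\ref{sec:main} contains the sampling theorem (Theorem~\ref{thm:sampling}), the upper bounds (Theorems~\ref{thm:main} and~\ref{thm:kernel}) and the lower bound (Theorem~\ref{thm:lower}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation of bilinear forms by ReLU networks}\label{sec:properties}

From now on $d\geq2$ and $M\geq1$, the symbol $\|\cdot\|$ denotes the uniform norm on $B$, and the constants in $\OO(\cdot)$ are absolute. We use the two-unit functions
\[
\clip(t)=\sigma(t)-\sigma(t-1),\qquad\Gamma(y,t)=\sigma(y+t)-\sigma(t).
\]
The second one acts as a gate:
\begin{equation}\label{eq:gate}
\Gamma(y,t)=y\ \text{ if }t\geq|y|,\qquad\Gamma(y,t)=0\ \text{ if }t\leq-|y|,\qquad|\Gamma(y,t)|\leq|y|\ \text{ always}.
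\end{equation}
A \textit{ridge spline with $J$ knots} is a continuous piecewise linear function of a linear form $\bb\cdot\bx$, with $J$ knots in the range of this form on $B$. It is an affine combination of $J+1$ units of a first hidden layer, and splines with the same form and the same knots can share these units.

Our first result says that a second layer multiplies cheaply by factors that are almost always $0$ or $1$. A smooth factor is handled through its binary digits, as in \cite{liang}. The digits are discontinuous, so we read them on two staggered grids and let the terms of the sum change grids one at a time.

\begin{proposition}[Gated sums]\label{prop:gated}
Let $h_1,\dots,h_S$ be real affine combinations of the units of a first hidden layer. Let $\chi_1,\dots,\chi_S:B\to[0,1]$ be ridge splines with at most $J\geq1$ knots, and suppose that, for each $\bx\in B$, at most $\kappa$ of the values $\chi_s(\bx)$ lie in $(0,1)$. Let $T:\R\to[-1,1]$ be $M$-Lipschitz, let $1\leq k\leq d$, and put
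\[
n=\sum_{s=1}^S\big(1+\lfloor\|h_s\|\rfloor\big).
\]
By adding $\OO(n(J+M))$ units to the first layer and using a second layer of $\OO(n\log_2(2n))$ units, one obtains a network $\widetilde\varphi$ such that
\[
\Big\|\widetilde\varphi(\bx)-T(x_k)\sum_{s=1}^Sh_s(\bx)\chi_s(\bx)\Big\|\leq7\kappa+9.
\]
\end{proposition}

\begin{proof}
Let $n_s=1+\lfloor\|h_s\|\rfloor$ and split each term as
\[
h_s\chi_s=\sum_{j=1}^{n_s}\frac{h_s}{n_s}\,\clip(n_s\chi_s-j+1).
\]
The clipped factors are ridge splines with at most $3J+2$ knots. For a given $s$, at most one of them lies in $(0,1)$ at $\bx$, and none does if $\chi_s(\bx)\in\{0,1\}$. We may therefore assume that $S=n$ and $\|h_s\|\leq1$. The splines $\chi_s$ take $\OO(nJ)$ units.

Let $p=\lceil\log_2n\rceil+1$, $c_0=-1$ and $c_l=2^{1-l}$ for $1\leq l\leq p$. Then $\sum_l|c_l|\leq3$, and every number in $[-1,1]$ is within $1/n$ of a sum $\sum_lc_ly_l$ with $y_l\in\{0,1\}$. Define
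\[
\psi(t)=\dist(nMt,\Z),\qquad D_+=\{\psi\geq\tfrac18\},\qquad D_-=\{\psi\leq\tfrac38\}.
\]
Each of $D_+$ and $D_-$ is a union of intervals of length $3/(4nM)$, separated by gaps of length $1/(4nM)$. On each interval, take the digits $y_l$ of the value of $T$ at its midpoint, and interpolate them linearly across the gaps. This gives splines $y_l^\pm:\R\to[0,1]$ with
\begin{equation}\label{eq:digits}
y_l^\pm(t)\in\{0,1\},\qquad\Big|T(t)-\sum_{l=0}^pc_ly_l^\pm(t)\Big|\leq\frac2n\qquad(t\in D_\pm).
\end{equation}
The functions $\psi(x_k)$ and $y_l^\pm(x_k)$ together take $\OO(nM)$ first-layer units.

Give the $s$th term the threshold $\theta_s=\frac18+\frac{2s-1}{8n}\in(\frac18,\frac38)$, and set
\[
t_{s,l}^\pm=\pm8n\big(\psi(x_k)-\theta_s\big)-4n\big(2-y_l^\pm(x_k)-\chi_s(\bx)\big),
\qquad
\widetilde\varphi=\sum_{s=1}^n\sum_{l=0}^pc_l\big[\Gamma(h_s,t_{s,l}^+)+\Gamma(h_s,t_{s,l}^-)\big].
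\]
This requires $4n(p+1)$ units in the second layer.

Fix $\bx$, and call $s$ regular if $\chi_s(\bx)\in\{0,1\}$ and $|\psi(x_k)-\theta_s|\geq1/(8n)$. The thresholds are $1/(4n)$ apart, so at most $\kappa+1$ indices are not regular. By \eqref{eq:gate}, each of these contributes at most $6+1$ to the error.

Let $s$ be regular, with $\psi(x_k)>\theta_s$ (the other case is symmetric). Then $t_{s,l}^-\leq-1$ for all $l$, and $x_k\in D_+$. If $y_l^+(x_k)=\chi_s(\bx)=1$, then $t_{s,l}^+\geq1$. Otherwise $t_{s,l}^+\leq3n-4n\leq-1$. The $s$th term of $\widetilde\varphi$ thus equals $h_s\chi_s\sum_lc_ly_l^+(x_k)$, which is within $2/n$ of $T(x_k)h_s\chi_s$ by \eqref{eq:digits}. The total error is at most $2+7(\kappa+1)$.
\end{proof}

This construction keeps the weights moderate. It multiplies the slopes of the $\chi_s$ by at most $n$, introduces splines with slopes at most $4nM$, and otherwise uses multipliers of order $n$.

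For deep networks we need four exact operations, all based on known devices. The folding in (ii) is Telgarsky's \cite{telgarsky}, the digit extraction in (iii) goes back to \cite{bmm}, and the use of shifted grids and a median comes from \cite{lu,siegel}. Complex numbers are represented by their real and imaginary parts.

\begin{proposition}[Exact operations]\label{prop:exact}
Let $m$, $J$ and $p$ be positive integers.
\begin{enumerate}
\item[(i)] Fix constants $\gamma_l(0),\gamma_l(1)\in\C$. For $z$ in a given bounded subset of $\C$ and $y\in\{0,1\}^m$, the product $z\prod_{l=1}^m\gamma_l(y_l)$ can be computed with depth $m$ and size $4m$.
\item[(ii)] For $|t|\leq2^J$, the number $\dist(t,\Z)$ can be computed with depth and size $\OO(J)$.
\item[(iii)] There are $2d+1$ networks of depth $p+1$ and size $2d(p+1)$ such that, for each $\bx\in B$, at least $d+1$ of them return bits $y_{k,j}\in\{0,1\}$ with $|x_k-\sum_{j=0}^p2^{-j}y_{k,j}|\leq2^{-p}$ for all $k$.
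\item[(iv)] The median of $2d+1$ numbers can be computed with depth $\OO(d)$ and size $\OO(d^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $z\gamma_l(y_l)=\gamma_l(0)z+(\gamma_l(1)-\gamma_l(0))y_lz$. If $|z|\leq A$, then $y_l\re z=\Gamma(\re z,A(2y_l-1))$, and likewise for the imaginary part. Repeat this for each $l$.

(ii) Apply $t\mapsto|t|$, and then $t\mapsto|t-2^j|$ for $j=J-1,\dots,0$. These maps preserve the distance to $\Z$ and bring $t$ into $[0,1]$, where this distance is $\frac12-|t-\frac12|$.

(iii) Let $\delta=2^{-p}/(2d+1)$. For $0\leq e\leq2d$, network number $e$ starts from $t_0=x_k+e\delta\in[0,2)$ and computes
\[
y_{k,j}=\clip\big(1+(t_j-2^{-j})/\delta\big),\qquad t_{j+1}=t_j-2^{-j}y_{k,j},\qquad0\leq j\leq p.
\]
These are the binary digits of $t_0$ unless $t_0\in2^{-p}\Z+(-\delta,0)$. For each coordinate, this exception occurs for at most one value of $e$.

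(iv) Sort the numbers in $2d+1$ rounds of comparisons between neighbors, using $\max(y,z)=z+\sigma(y-z)$ and $\min(y,z)=y-\sigma(y-z)$.
\end{proof}

We now trade width for depth. The Chinese remainder theorem lets one chain of units carry $N$ products at once. Such batching is standard in homomorphic encryption \cite{cheon}, and its polynomial analogue is used in \cite{williams} to verify many evaluations of a circuit. In our setting, a single reduction modulo one recovers the sum of all the products.

\begin{proposition}[Exponential sums over a sumset]\label{prop:sumset}
Let $R\geq N\geq1$ and $S\geq1$ be integers, let $0<\tau<1$, and put $\Lambda=\log_2(dMRS/\tau)$. For any function
\[
\varphi(\bx)=\re\sum_{r=1}^R\sum_{s=1}^Sc_{rs}e^{i(\ba_r+\bb_s)\cdot\bx},\qquad\ba_r,\bb_s\in[-M,M]^d,\quad|c_{rs}|\leq1,
\]
there is a ReLU network $\widetilde\varphi$ with
\[
L=\OO\big(d^2\Lambda^3N\big),\qquad W=\OO\big(d^2\Lambda\,(S+R/N)+d^3\Lambda^3N\big),
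\]
such that $\|\widetilde\varphi-\varphi\|\leq\tau$.
\end{proposition}

\begin{proof}
Let $p=\lceil\Lambda\rceil+2$ and $m=d(p+1)$. To $y=(y_{k,j})\in\{0,1\}^m$ we associate the point $\widehat\bx$ with coordinates $\sum_{j=0}^p2^{-j}y_{k,j}$. If $\max_k|\widehat x_k-x_k|\leq2^{-p}$, then
\[
|\varphi(\widehat\bx)-\varphi(\bx)|\leq2dMRS\,2^{-p}\leq\tau/2.
\]
We shall build a network that maps each $y\in\{0,1\}^m$ to a number within $\tau/2$ of $\varphi(\widehat\bx)$. Attaching a copy to each network of Proposition~\ref{prop:exact}(iii) and taking the median then gives accuracy $\tau$ on all of $B$.

\textit{Rounding.} Let $[z]\in\Z[i]$ be obtained by rounding $\re z$ and $\im z$ toward zero, so that $|[z]|\leq|z|$ and $|[z]-z|\leq2$. Let $D=\lceil16mRS/\tau\rceil$, and note that $\log_2D=\OO(\Lambda)$. For any frequency $\ba$, we can write $e^{i\ba\cdot\widehat\bx}=\prod_{l=1}^mz_{\ba,l}^{y_l}$ with $|z_{\ba,l}|=1$. Put
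\[
\gamma_{\ba,l}(0)=D,\qquad\gamma_{\ba,l}(1)=[Dz_{\ba,l}],\qquad E_{\ba}=\prod_{l=1}^m\gamma_{\ba,l}(y_l)\in\Z[i].
\]
Then $|E_{\ba}|\leq D^m$ and $|D^{-m}E_{\ba}-e^{i\ba\cdot\widehat\bx}|\leq2m/D$.

Label the indices $r$ by pairs $(g,\nu)$ with $1\leq g\leq\lceil R/N\rceil$ and $1\leq\nu\leq N$, and give the unused pairs zero frequencies and zero coefficients. Let $P_\nu$ be the least power of the $\nu$th prime that is at least $D^{2m+3}$. This prime is at most $\nu^2+1\leq D^2$, so $P=\prod_\nu P_\nu\leq D^{(2m+5)N}$. Define
\[
c'_{g\nu s}=\left[\frac{P_\nu\,c_{(g,\nu)s}}{8RSD^{2m}}\right],\qquad
X_\nu=\re\sum_{g,s}c'_{g\nu s}E_{\ba_{(g,\nu)}}E_{\bb_s}\in\Z,\qquad
\vartheta=\sum_{\nu=1}^N\frac{X_\nu}{P_\nu}.
\]
At most $RS$ coefficients are nonzero. Hence $|\vartheta|\leq1/8$ and
\begin{equation}\label{eq:rounding}
|8RS\,\vartheta-\varphi(\widehat\bx)|\leq\frac{16(RS)^2}{D^3}+\frac{4mRS}{D}\leq\frac\tau2.
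\end{equation}

\textit{Batching.} By the Chinese remainder theorem, there are Gaussian integers $c^*_{gs}$ and $\gamma^*_{g,l}(e)$, with real and imaginary parts in $[0,P)$, such that for every $\nu$ and for $e\in\{0,1\}$,
\[
c^*_{gs}\equiv c'_{g\nu s},\qquad\gamma^*_{g,l}(e)\equiv\gamma_{\ba_{(g,\nu)},l}(e)\pmod{P_\nu}.
\]
The integer
\[
X=\re\sum_g\Big(\sum_{s=1}^Sc^*_{gs}E_{\bb_s}\Big)\prod_{l=1}^m\gamma^*_{g,l}(y_l)
\]
satisfies $X\equiv X_\nu\pmod{P_\nu}$ for every $\nu$. Therefore $t=\frac14+X\sum_\nu P_\nu^{-1}$ differs from $\frac14+\vartheta$ by an integer, and
\begin{equation}\label{eq:fractional}
\vartheta=\dist(t,\Z)-\tfrac14.
\end{equation}
Moreover, $|t|\leq1+RSD^m(2P)^{m+1}\leq2^J$ for some $J=\OO(m^2N\log_2D)=\OO(d^2\Lambda^3N)$.

\textit{The network.} By Proposition~\ref{prop:exact}(i), the numbers $E_{\bb_s}$ take $m$ layers and $4mS$ units. The sums over $s$ are affine combinations and need no units. Multiplying them by the products over $l$ takes $m$ more layers and $4m\lceil R/N\rceil$ units. Finally, \eqref{eq:fractional} takes $\OO(J)$ layers and units. We output $8RS\,\vartheta$, which has the required accuracy by \eqref{eq:rounding}. Counting the $2d+1$ copies, the digit extraction and the median gives the stated depth and size.
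\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal approximation of bandlimited functions at every depth}\label{sec:main}

Maurey's theorem approximates an integral by the mean of $R$ independent unbiased estimates, with an error of order $R^{-1/2}$. We now give a version with two samples. Let $\rho=\rho_1\otimes\dots\otimes\rho_d$ be a probability measure on $[-M,M]^d$, let $\|G\|_{L^2(\rho)}\leq1$, and put
\[
g(\bx)=\int G(\bw)e^{i\bw\cdot\bx}\,d\rho(\bw).
\]
Fix sample sizes $R,S\geq1$. Let $\zeta:\R\times[0,2\pi]\to\C$ be a continuous function that is $2S$-Lipschitz in its first variable and satisfies
\begin{equation}\label{eq:feature}
|\zeta|\leq4,\qquad\frac1{2\pi}\int_0^{2\pi}\zeta(t,\theta)\,d\theta=e^{it}.
\end{equation}
One choice is $\zeta(t,\theta)=e^{it}$. We shall also use a piecewise linear one.

Let $\xi=(\ba,\alpha)$ and $\eta=(\bb,\beta)$, where $\ba$ and $\bb$ have law $\rho$, the phases $\alpha$ and $\beta$ are uniform on $[0,2\pi]$, and all four are independent. Set $u_0=v_d=1$ and, for $1\leq k\leq d-1$,
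\[
u_k(\bx,\xi)=\zeta(a_1x_1+\dots+a_kx_k,\alpha),\qquad
v_k(\bx,\eta)=\zeta(b_{k+1}x_{k+1}+\dots+b_dx_d,\beta).
\]
With the abbreviation $G_k(\omega)=G(a_1,\dots,a_{k-1},\omega,b_{k+1},\dots,b_d)$, our estimator is
\begin{equation}\label{eq:Z}
Z(\bx;\xi,\eta)=\sum_{k=1}^du_{k-1}v_k\int G_k(\omega)e^{i\omega x_k}\,d\rho_k(\omega)-\sum_{k=1}^{d-1}u_kv_k\,G_k(a_k).
\end{equation}

Telescoping corrections of this shape occur in doubly robust estimation \cite{bang}, in the tangent space projector for tensor trains \cite{lubich}, and in error reduction for weighted pseudorandom generators \cite{cohen,pyne}. Recombining the coordinates of independent samples is also the basis of product-form estimators \cite{kuntz}. The property that we need is that $Z-g$ is a degenerate kernel, in the sense of the theory of $U$-statistics \cite{delapena}, for every $G\in L^2(\rho)$.

\begin{theorem}[Two-sample Maurey theorem]\label{thm:sampling}
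With $\rho$, $G$ and $\zeta$ as above, let $\xi_1,\dots,\xi_R$ and $\eta_1,\dots,\eta_S$ be independent copies of $\xi$ and $\eta$, and let
\[
g_{R,S}(\bx)=\frac1{RS}\sum_{r=1}^R\sum_{s=1}^SZ(\bx;\xi_r,\eta_s).
\]
Then
\begin{equation}\label{eq:sampling}
\E\|g_{R,S}-g\|=\OO\left(\frac{d^2\log_2(dMRS)}{\sqrt{RS}}\right).
\end{equation}
\end{theorem}

\begin{proof}
Define
\[
H(\xi,\eta)=\sum_{k=1}^d\int|G_k|\,d\rho_k+\sum_{k=1}^{d-1}|G_k(a_k)|,\qquad
\overline H=\frac1{RS}\sum_{r,s}H(\xi_r,\eta_s).
\]
Since $\rho$ is a product, each term of $H$ has second moment at most one, so $(\E H^2)^{1/2}\leq2d$. We also have
\begin{equation}\label{eq:envelope}
|Z(\bx)|\leq16H,\qquad|Z(\bx)-Z(\bx')|\leq32\,dMS\,H\max_k|x_k-x'_k|.
\end{equation}

Write $Z=\sum_{k\leq d}Z_k^+-\sum_{k<d}Z_k^-$ for the terms of \eqref{eq:Z}, and let subscripts such as $\leq k$ select groups of coordinates. Averaging over $\xi$ and using \eqref{eq:feature} gives
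\[
\E_\xi Z_k^+=v_k\int G(\bw_{\leq k},\bb_{>k})e^{i\bw_{\leq k}\cdot\bx_{\leq k}}\,d\rho(\bw)=\E_\xi Z_k^-\quad(k<d),\qquad\E_\xi Z_d^+=g(\bx).
\]
Averaging over $\eta$ pairs the terms in the other way:
\[
\E_\eta Z_{k+1}^+=u_k\int G(\ba_{\leq k},\bw_{>k})e^{i\bw_{>k}\cdot\bx_{>k}}\,d\rho(\bw)=\E_\eta Z_k^-\quad(k<d),\qquad\E_\eta Z_1^+=g(\bx).
\]
Hence, almost surely,
\begin{equation}\label{eq:degenerate}
\E_\xi Z(\bx;\xi,\eta)=\E_\eta Z(\bx;\xi,\eta)=g(\bx).
\end{equation}

Let $p=2d\log_2(dMRS)$. Choose a grid $\mathcal X\subset B$ with at most $2^p$ points such that every point of $B$ is within $1/(dMRS^2)$ of a grid point in each coordinate. Put $Y_{rs}(\bx)=Z(\bx;\xi_r,\eta_s)-g(\bx)$. By \eqref{eq:envelope}, and since $g$ is $dM$-Lipschitz for the maximum norm,
\begin{equation}\label{eq:grid}
\|g_{R,S}-g\|\leq\frac1{RS}\max_{\bx\in\mathcal X}\Big|\sum_{r,s}Y_{rs}(\bx)\Big|+\frac{32\overline H+1}{RS}.
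\end{equation}

We use two classical inequalities \cite{delapena}. Multiplying independent centered random vectors by independent random signs reduces the expected norm of their sum by a factor of at most two. For $p\geq2$, the $L^p$-norm of a real polynomial of degree two in independent random signs is at most $p-1$ times its $L^2$-norm.

By \eqref{eq:degenerate}, the vectors $(\sum_sY_{rs}(\bx))_{\bx\in\mathcal X}$, $1\leq r\leq R$, are independent and centered given the $\eta_s$. We may thus insert signs $\varepsilon_r$. Given these signs and the $\xi_r$, the vectors $(\sum_r\varepsilon_rY_{rs}(\bx))_{\bx\in\mathcal X}$, $1\leq s\leq S$, are again independent and centered. Therefore
\[
\E\max_{\bx\in\mathcal X}\Big|\sum_{r,s}Y_{rs}(\bx)\Big|\leq4\,\E\max_{\bx\in\mathcal X}\Big|\sum_{r,s}\varepsilon_r\varepsilon'_sY_{rs}(\bx)\Big|.
\]
Condition on the samples, bound the maximum by the $\ell^p$-norm over $\mathcal X$, and apply the second inequality to the real and imaginary parts. Since $|\mathcal X|^{1/p}\leq2$ and $|Y_{rs}(\bx)|\leq16H(\xi_r,\eta_s)+1$ for every $\bx$, the right-hand side is at most
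\[
16p\;\E\Big(\sum_{r,s}\big(16H(\xi_r,\eta_s)+1\big)^2\Big)^{1/2}\leq16p\,(32d+1)\sqrt{RS}.
\]
Together with \eqref{eq:grid} and $\E\overline H\leq2d$, this proves \eqref{eq:sampling}.
\end{proof}

The integrals in \eqref{eq:Z} are one-dimensional, so Chebyshev interpolation turns $g_{R,S}$ into a short sum of bilinear forms. We call \textit{block} a function
\begin{equation}\label{eq:block}
e^{i\omega x_k}\,\frac1{RS}\sum_{r,s}c_{rs}\,u_j(\bx,\xi_r)\,v_k(\bx,\eta_s),
\end{equation}
where either $j=k-1$ and $|\omega|\leq M$, or $j=k<d$ and $\omega=0$. Its \textit{mass} is $\frac1{RS}\sum_{r,s}|c_{rs}|$.

\begin{proposition}[Decomposition into blocks]\label{prop:blocks}
In the setting of Theorem~\ref{thm:sampling}, let $q=\lceil2M+\log_2(RS)\rceil$. With probability at least $1/2$, there is a sum of at most $d(q+2)$ blocks, of total mass at most $8d(q+1)$, whose uniform distance to $g$ is $\OO(d^2\log_2(dMRS)/\sqrt{RS})$.
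\end{proposition}

\begin{proof}
By Markov's inequality, with probability at least $1/2$ we have both $\overline H\leq8d$ and $\|g_{R,S}-g\|\leq4\,\E\|g_{R,S}-g\|$. Let $\omega_0,\dots,\omega_q$ be the Chebyshev points of $[-M,M]$, with Lagrange polynomials $\ell_0,\dots,\ell_q$. For $0\leq t\leq1$, the function $z\mapsto e^{iMzt}$ is bounded by $e^M$ in the Bernstein ellipse of parameter $2$. The interpolation error and the Lebesgue constant therefore satisfy \cite[Thms.~8.2 and~15.2]{trefethen}
\[
\Big|e^{i\omega t}-\sum_{m=0}^q\ell_m(\omega)e^{i\omega_mt}\Big|\leq4e^M2^{-q}\leq\frac4{RS},\qquad\sum_{m=0}^q|\ell_m(\omega)|\leq q+1\qquad(|\omega|\leq M).
\]
Substituting the interpolant in \eqref{eq:Z} changes $g_{R,S}$ by at most $64\overline H/(RS)$. The mean of $Z_k^+$ over the samples becomes a sum of $q+1$ blocks, with coefficients $\int G_k\ell_m\,d\rho_k$. The mean of $-Z_k^-$ is already a block. The total mass is at most $(q+1)\overline H$.
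\end{proof}

We can now prove the upper bounds. We first name the classes to which they apply.

\begin{definition}[Unit balls of generalized bandlimited functions]
Let $\rho$ be a product probability measure on $[-M,M]^d$, and let $K:[-dM,dM]\to\C$ be continuous. We denote by $\FF_{K,\rho}$ the set of functions on $B$ of the form \eqref{eq:class}. When $K(t)=e^{it}$, we simply write $\FF_\rho$.
\end{definition}

\begin{theorem}[Networks of every depth for bandlimited functions]\label{thm:main}
Let $\rho$ be a product probability measure on $[-M,M]^d$, let $0<\epsilon<1$, and put $\lambda=M+\log_2(d/\epsilon)$. For every $f\in\FF_\rho$ and every integer $L\geq1$, there is a ReLU network $\widetilde f$ of depth at most $L$ and size
\[
W=\OO\big((d\lambda)^6\,\Psi(\epsilon,L)\big)
\]
such that $\|\widetilde f-f\|\leq\epsilon$. For $L=2$, one can take
\[
W=\OO\left(\frac{(d\lambda)^4}{\epsilon}\right),
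\]
with all weights bounded by a fixed polynomial in $d$, $M$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
We have $f=\re g$. For $0<\delta\leq1$, let $\chi_\delta$ be the even $2\pi$-periodic function that equals $1$ on $[0,\frac\pi2-\delta]$, equals $0$ on $[\frac\pi2+\delta,\pi]$, and is linear in between. It is a square wave averaged over a window of length $2\delta$, so its first Fourier coefficient is $\sin\delta/(\pi\delta)$. Hence
\[
\zeta_\delta(t,\theta)=\frac{\pi\delta}{\sin\delta}\,e^{i\theta}\chi_\delta(t-\theta)
\]
satisfies \eqref{eq:feature} and is $(2/\delta)$-Lipschitz in $t$. For $\bw\in[-M,M]^d$, the function $\chi_\delta(\bw\cdot\bx-\theta)$ is a ridge spline with $\OO(dM)$ knots.

\textit{One hidden layer.} This case is the classical sampling argument. The function
\[
\frac1R\sum_{r=1}^RG(\ba_r)\,\zeta_1(\ba_r\cdot\bx,\alpha_r)
\]
has mean $g(\bx)$. We argue on the grid $\mathcal X$ as in Theorem~\ref{thm:sampling}, with $S=1$, a single set of signs, and Khintchine's inequality, whose constant is $\sqrt p$. The expected uniform error is $\OO(\sqrt{d\log_2(dMR)/R})$. Thus $R=\OO(d\lambda/\epsilon^2)$ suffices, and the size is $\OO(dMR)=\OO((d\lambda)^2/\epsilon^2)$.

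\textit{Two hidden layers.} Take $R=S=\lceil C_1d^2\lambda^2/\epsilon\rceil$, where $C_1\geq2$ is an absolute constant chosen below, and take $\zeta=\zeta_{1/S}$. Then $v_k(\bx,\eta_s)=z_{k,s}\chi_{k,s}(\bx)$, where $z_{k,s}$ is a constant of modulus at most $4$, $\chi_{d,s}=1$, and
\[
\chi_{k,s}(\bx)=\chi_{1/S}\big((\bb_s)_{>k}\cdot\bx_{>k}-\beta_s\big)\qquad(k<d).
\]

We first check that few of these factors lie in $(0,1)$ at any one point. Suppose that $0<\chi_{k,s}(\bx)<1$, and let $\bx'\in\mathcal X$ be a grid point nearest to $\bx$ in the maximum norm. Then $(\bb_s)_{>k}\cdot\bx'_{>k}-\beta_s$ is within $2/S$ of $\frac\pi2+\pi\Z$. For fixed $k$ and $\bx'$, these events are independent over $s$ and have probability at most $2/S$. The number $Q$ of those that occur satisfies $\E2^Q\leq(1+2/S)^S\leq e^2$. Put
\[
\kappa=\lceil\log_2(30\,d\,|\mathcal X|)\rceil=\OO\big(d\log_2(dMS)\big).
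\]
By Markov's inequality and a union bound, $Q\leq\kappa$ for all $k$ and $\bx'$, except with probability at most $e^2/30<1/4$. We fix samples for which both this property and the conclusion of Proposition~\ref{prop:blocks} hold.

The functions $u_j(\cdot,\xi_r)$ take $\OO(d^2MS)$ units of the first layer. Given a block \eqref{eq:block}, let
\[
h_s=\frac{z_{k,s}}R\sum_{r=1}^Rc_{rs}u_j(\cdot,\xi_r),\qquad\text{so that}\qquad\|h_s\|\leq\frac{16}R\sum_{r=1}^R|c_{rs}|.
\]
The real part of the block is
\[
\frac1S\Big(\cos(\omega x_k)\sum_s(\re h_s)\chi_{k,s}-\sin(\omega x_k)\sum_s(\im h_s)\chi_{k,s}\Big).
\]
We apply Proposition~\ref{prop:gated} to both sums, for every block. There are at most $2d(q+2)$ applications, and by the bound on the total mass their parameters $n$ add up to $\OO(dqS)$.

Both $q$ and $\log_2(dMS)$ are $\OO(\lambda\log_2C_1)$. The total error is therefore
\[
\OO\left(\frac{d^2\log_2(dMS)}S\right)+\frac{2d(q+2)(7\kappa+9)}S=\OO\left(\frac{\log_2^2C_1}{C_1}\,\epsilon\right),
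\]
which is at most $\epsilon$ when $C_1$ is large enough. With $C_1$ fixed, the size is
\[
\OO\big(d^2MS+dqS\,(dM+\log_2(dqS))\big)=\OO(d^2\lambda^2S)=\OO\big((d\lambda)^4/\epsilon\big).
\]
The frequencies are bounded by $M$, the slopes of $\chi_{1/S}$ by $S$, and the coefficients $c_{rs}$ by $8d(q+1)RS$. By the remark after Proposition~\ref{prop:gated}, all weights are polynomially bounded.

\textit{Many hidden layers.} Let $1\leq N\leq\lceil\epsilon^{-2/3}\rceil$ be an integer, and take
\[
\zeta(t,\theta)=e^{it},\qquad S=\left\lceil\frac{C_2d^2\lambda}{\epsilon\sqrt N}\right\rceil,\qquad R=NS.
\]
Then $\sqrt{RS}\geq C_2d^2\lambda/\epsilon$ and $\log_2(dMRS)=\OO(\lambda\log_2C_2)$. For a large absolute constant $C_2$, Proposition~\ref{prop:blocks} gives $\OO(d\lambda)$ blocks whose sum is within $\epsilon/2$ of $g$.

After division by $8d(q+1)$, the real part of each block has the form required by Proposition~\ref{prop:sumset}. We apply that proposition with $\tau=\epsilon/(16d^2(q+2)^2)$, for which $\Lambda=\OO(\lambda)$, and add the rescaled networks. The result is within $\epsilon$ of $f$. Its depth is at most $L_0N$, where $L_0=C_3d^2\lambda^3$ and $C_3$ is absolute, and its size is
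\begin{equation}\label{eq:deepsize}
\OO\big(d^3\lambda^2S+d^4\lambda^4N\big)=\OO\left(\frac{d^5\lambda^3}{\epsilon\sqrt N}+d^4\lambda^4N\right).
\end{equation}

If $L\geq L_0$, choose $N=\min\{\lfloor L/L_0\rfloor,\lceil\epsilon^{-2/3}\rceil\}$. Then $N\leq2\epsilon^{-2/3}$ and $N^{-1/2}\leq\max\{\sqrt{2L_0/L},\epsilon^{1/3}\}$, so \eqref{eq:deepsize} is $\OO((d\lambda)^6\Psi(\epsilon,L))$. If $2\leq L<L_0$, the network with two hidden layers meets the same bound, because $1/\epsilon\leq\sqrt{L_0}\,\Psi(\epsilon,L)$.
\end{proof}

Other kernels reduce to the exponential one, and analyticity is not needed. We make no attempt to minimize the number of derivatives.

\begin{theorem}[Networks of every depth for smooth kernels]\label{thm:kernel}
Let $\rho$ be a product probability measure on $[-M,M]^d$, let $K\in C^{13}([-dM,dM])$, and put
\[
\Theta_K=\max_{0\leq j\leq13}\ \max_{|t|\leq dM}\ (dM)^j|K^{(j)}(t)|.
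\]
For every $f\in\FF_{K,\rho}$, $0<\epsilon<1$ and $L\geq1$, there is a ReLU network $\widetilde f$ of depth at most $L$ and size
\[
W=\OO\left(d^6\log_2^6\frac d\epsilon\ \Psi(\epsilon,L)\right)
\]
such that $\|\widetilde f-f\|\leq\Theta_K\epsilon$. For $L=2$, its weights can be bounded by a fixed polynomial in $d$, $\Theta_K$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
We may assume that $\Theta_K=1$. Extend $t\mapsto K(dMt)$ beyond $[-1,1]$ by its Taylor polynomials of degree $13$ at $\pm1$, and multiply by a fixed smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. The Fourier series of period $4$ gives
\[
f=\sum_{m\in\Z}\re(c_mg_m),\qquad
g_m(\bx)=\int G(\bw)\exp\Big(\frac{i\pi m\,\bw\cdot\bx}{2dM}\Big)d\rho(\bw),\qquad
|c_m|\leq C_4M_m^{-13},
\]
where $M_m=1+|m|$ and $C_4\geq1$ is absolute. The term $m=0$ is constant. For $m\neq0$, rescaling the frequencies shows that the $m$th term is $C_4M_m^{-13}$ times a function in $\FF_{\rho'}$, for a product measure $\rho'$ on $[-M_m,M_m]^d$.

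We approximate this function with accuracy $\epsilon_m=\epsilon M_m^{11}/(3C_4)$, by zero if $\epsilon_m\geq1$ and by Theorem~\ref{thm:main} otherwise. The total error is at most $\frac\epsilon3\sum_mM_m^{-2}\leq\epsilon$. Since $\Psi(\epsilon_m,L)=\OO(M_m^{-22/3}\Psi(\epsilon,L))$, the total size is
\[
\OO\Big(d^6\log_2^6\frac d\epsilon\ \Psi(\epsilon,L)\sum_{m\in\Z}M_m^{6-22/3}\Big),
\]
and the series converges. The terms that we keep have $M_m^{11}\leq3C_4/\epsilon$, which gives the bound on the weights for $L=2$.
\end{proof}

For the lower bound we follow the usual route through the Vapnik--Chervonenkis (VC) dimension \cite{yarotsky2017}, with the estimates of Bartlett, Harvey, Liaw and Mehrabian \cite{bhlm}. Consider a ReLU architecture with $P\geq2$ weights, $W\geq1$ units and $L$ hidden layers, where connections may skip layers. They prove that the signs of its outputs form a class whose VC dimension $V$ satisfies
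\begin{equation}\label{eq:vc}
V=\OO(PL\log_2P)\qquad\text{and}\qquad V=\OO(PW).
\end{equation}

\begin{theorem}[Lower bound at every depth]\label{thm:lower}
Let $\rho$ be the uniform probability measure on $[-M,M]^d$, let $0<\epsilon\leq1/4$, and let $d\geq50\ln(1/\epsilon)$. There is a probability measure $\mu$ on $B$ with the following property. If every $f\in\FF_\rho$ is within $\epsilon$ in $L^2(\mu)$ of a ReLU network of depth at most $L$ and size at most $W$, where $L,W\geq1$, then
\[
W\geq\frac{c\,\Psi(\epsilon,L)}{d\log_2(d/\epsilon)}
\]
for an absolute constant $c>0$. In particular, this bound holds for uniform approximation.
\end{theorem}

\begin{proof}
Let $n=\lfloor\epsilon^{-2}/16\rfloor$, so that $\epsilon^{-2}/32\leq n\leq e^{d/25}/16$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains a fraction at most $e^{-d/8}$ of $\{0,1\}^d$. We can therefore choose $\bx_1,\dots,\bx_n\in\{0,1\}^d$ at mutual Hamming distances greater than $d/4$. Let $\mu$ be uniform on these points, and let
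\[
\Phi(\bx)=\int e^{i\bw\cdot\bx}\,d\rho(\bw)=\prod_{k=1}^d\frac{\sin Mx_k}{Mx_k}.
\]
Since $|\sin M|/M\leq\sin1<0.85$, we have $|\Phi(\bx_j-\bx_l)|\leq0.85^{d/4}\leq e^{-d/25}\leq1/(16n)$ for $j\neq l$.

For $z\in\{-1,1\}^n$, put
\[
G_z(\bw)=\frac1{\sqrt{2n}}\sum_{j=1}^nz_je^{-i\bw\cdot\bx_j},\qquad
f_z(\bx)=\frac1{\sqrt{2n}}\sum_{j=1}^nz_j\Phi(\bx-\bx_j).
\]
Then $\|G_z\|_{L^2(\rho)}^2\leq\frac12(1+\frac1{16})$, so $f_z\in\FF_\rho$. Moreover, $z_jf_z(\bx_j)>1/(2\sqrt n)$ for every $j$. By Markov's inequality, a function within $\epsilon$ of $f_z$ in $L^2(\mu)$ has the sign $z_j$ at $\bx_j$ for all but a fraction $4n\epsilon^2\leq1/4$ of the indices. The sign patterns of the networks thus cover $\{-1,1\}^n$ with Hamming balls of radius $n/4$, and there must be at least $e^{n/8}$ of them.

There are at most $2^W$ ways to distribute $W$ units among at most $L$ nonempty layers. For each of these, include all permitted connections. This gives $P=\OO(dW^2)$ weights in general and $P=\OO(dW)$ when $L=1$. Let $V$ be the largest VC dimension of these architectures. By Sauer's lemma, either $n\leq V$ or $e^{n/8}\leq2^W(en/V)^V$. In both cases $n=\OO(V+W)$.

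Since $\Psi\leq\epsilon^{-2}$, we may assume that $W\leq\epsilon^{-2}$, and then $\log_2P=\OO(\log_2(d/\epsilon))$. From \eqref{eq:vc} we obtain
\[
\epsilon^{-2}=\OO\big(dW^2L\log_2(d/\epsilon)\big),\qquad\epsilon^{-2}=\OO(dW^3),
\]
as well as $\epsilon^{-2}=\OO(dW\log_2(d/\epsilon))$ when $L=1$. These three estimates give the result.
\end{proof}

We close the section by relating our hypotheses to those of \cite{myd}, beginning with the norm. If $f$ has the form \eqref{eq:source} and $\rho$ has a product density $\varrho$ that is positive where $F\neq0$, then $G=F/\varrho$. Our upper bounds apply to $f/C_G$, where
\[
C_G=\Big(\int\frac{|F|^2}{\varrho}\,d\bw\Big)^{1/2}\geq C_F.
\]
The uniform density gives $C_G=(2M)^{d/2}\|F\|_{L^2}$, so every real-valued function in $\mathcal H_{K,M}$ is covered. If $|F|$ is a product, with a phase that may be an arbitrary function of all $d$ variables, then $\varrho=|F|/C_F$ gives $C_G=C_F$. For other spectra, $C_G$ can exceed $C_F$ by a factor exponential in $d$.

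Next comes the kernel. In \cite{myd}, $K$ is bounded by $1$ on $[-dM,dM]$, and by a constant $C_K$, which we may take to be at least $1$, in the scaled Bernstein ellipse of some parameter $s_0>1$. Its Chebyshev coefficients are then at most $2\min\{1,C_Ks_0^{-j}\}$ \cite[Thm.~8.1]{trefethen}. Markov's inequality for derivatives of polynomials gives
\[
\Theta_K\leq1+2\sum_{j\geq1}j^{26}\min\{1,C_Ks_0^{-j}\},
\]
which is bounded by a polynomial in $\ln(eC_K)/\ln s_0$. For a fixed kernel with bounded derivatives on $\R$, such as $\tanh$, the constant $\Theta_K$ is polynomial in $dM$.

Finally, the band need not be bounded. The real unit ball of the Gaussian RKHS with kernel $e^{-\gamma^2|\bx-\bx'|^2/2}$, $\gamma\geq1$, is given by \eqref{eq:class} with $K(t)=e^{it}$ and $\rho=\mathcal N(0,\gamma^2I)$. For $M=\gamma\sqrt{2\ln(8d/\epsilon^2)}$, the frequencies outside $[-M,M]^d$ have measure at most $\epsilon^2/4$ and contribute at most $\epsilon/2$. What remains lies in $\FF_{\rho'}$, where $\rho'$ is the product measure obtained by conditioning $\rho$ on this cube. Theorem~\ref{thm:main} therefore applies with this value of $M$. The proof of Theorem~\ref{thm:lower} also applies, because $\Phi(\bx_j-\bx_l)\leq e^{-d/8}$ for $j\neq l$. Hence \eqref{eq:psi} describes the Gaussian RKHS as well.

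%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

On the unit ball of the Hilbert space of bandlimited functions, and for $d\geq50\ln(1/\epsilon)$, the optimal number of units at depth $L$ is $\Psi(\epsilon,L)$ up to factors polynomial in $d$, $M$ and $\log(1/\epsilon)$. When $M$ is fixed and $d$ is of order $\log(1/\epsilon)$, these factors are logarithmic. We have not optimized them. As they stand, two hidden layers improve on the size in \cite{myd} for the exponential kernel once $1/\epsilon$ exceeds $(dM)^2$, up to logarithms.

The saving in units has two different sources. The second layer exploits the fact that $W$ units support about $W^2$ connections. It does not reduce the number of weights, and no bounded depth can: the proof of Theorem~\ref{thm:lower} shows that a fixed architecture with $P$ weights needs $PL\log_2P\geq c\epsilon^{-2}$. Further layers exploit the digits of those weights, and their benefit grows only like $\sqrt L$. For parallel computing, where $L$ measures time, the second layer is therefore by far the most valuable one.

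Several questions remain. The product structure of $\rho$ is essential to \eqref{eq:degenerate}, and we do not know whether two hidden layers reach the exponent $1$, or deep networks the exponent $2/3$, under the weaker assumption $C_F\leq1$. Log-concave spectral measures would be a natural intermediate case. It would also be useful to extend Theorem~\ref{thm:kernel} to kernels as rough as $K=\sigma$, which define the RKHS of an infinitely wide ReLU layer.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
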